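# POPULATION GAIN AND INDIVIDUAL HARM IN SURVIVAL DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Borrowing from an external survival model can lower average prediction error while greatly increasing the error for a patient or subgroup that the teacher gets wrong. We determine how much of this harm is unavoidable when an arbitrary family of patients and overlapping subgroups is to be protected. In the local-mismatch experiment for a student with $d$ parameters, we ask for the smallest worst-case inflation of mean squared error that is compatible with a given share of the borrowing gain. For every family, one computable Gaussian distance determines the square root of this inflation, up to an additive constant and a factor of two. The factor cannot be improved. For the least favorable family of $m\gg d$ quantities we obtain the exact first-order trade-off. When $\log m=o(d)$, projecting the borrowed prediction retains asymptotically all of the oracle gain for every teacher, with inflation $(2+o(1))\log(m/d)$, and no procedure does better. Any rule that achieves the same gain by selecting one borrowing weight has inflation at least $(1-o(1))d/4$, even for a single patient. If a gain is required only when the teacher is exact, the optimal order is $\min\{\log(m/d),\sqrt d\}$. A finite-sample version covers unrestricted students.

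## 1 INTRODUCTION

Survival distillation fits a student to censored target outcomes and to the hazards predicted by a fixed teacher (Deng et al., 2026). Anonymous (2026) give it a generalized Bayesian form and analyze it under local teacher–target mismatch. For a survival probability $\phi$ whose squared standardized mismatch is $\kappa_\phi$, the best borrowing weight is $1/\kappa_\phi$. That weight differs between patients, whereas their procedure selects one weight for the whole cohort. A teacher that is useful on average therefore receives substantial weight even for the patients it describes badly.

We ask whether the population can keep its gain without those patients paying for it. The analyst names the quantities to be protected, such as individual survival probabilities or mean survival in subgroups. Harm is the largest factor by which borrowing increases the mean squared error (MSE) of a protected quantity, over all teachers. The quantities may overlap in any way, and they may far outnumber the student's parameters. In general they cannot be treated one at a time, because correcting one subgroup moves every subgroup that shares patients with it.

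The method that turns out to be optimal is simple. Compute the borrowed prediction. Then move it to the nearest prediction whose protected quantities all lie within $b$ standard errors of their target-only estimates. The main work is to show how small $b$ can be and that no other procedure does substantially better.

The paper makes three contributions. First, we characterize the optimal trade-off for every protected family and every quadratic population loss, up to a sharp factor of two (Theorem 1). Second, we find the exact first-order trade-off for $m$ arbitrary protected quantities (Theorem 3). When $\log m=o(d)$, the full gain can be kept for every fixed teacher at the optimal price (Theorem 4), which selection of a single weight cannot do (Proposition 5). Third, we show that harm remains necessary when only an exact teacher needs to help (Theorem 6), and we give finite-sample upper and lower bounds that place no restriction on the student (Theorem 7).

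## 2 RELATED WORK

**Borrowing from a fixed predictor.** Anonymous (2026) derive the bias and variance of a survival probability at a fixed weight and leave adaptive selection open. Data-driven shrinkage toward a fixed target improves total risk in regular models (James & Stein, 1961; Hansen, 2016). Yamamoto & Wainwright (2026) and Zhou (2026) obtain minimax rates for learning with an imperfect black-box predictor. These adaptive guarantees concern error averaged over a population.

**Limiting individual risk.** Hodges & Lehmann (1952) proposed minimizing Bayes risk subject to a bound on maximum risk. Bickel (1983) and Armstrong et al. (2025) treat related problems for a scalar estimand. The James–Stein rule can inflate the risk of one component by about $d/4$ (Efron & Morris, 1972; Rao & Shinozaki, 1978). Efron & Morris (1971; 1972) responded with limited translation, which caps the movement of each orthogonal coordinate, and Stein (1981) gave a related modification. Our gain criterion is the relative savings loss of Efron and Morris, and our rule is their limited translation when the protected quantities are the coordinates. Work on matrix quadratic loss protects all linear combinations of the columns of a mean matrix, with the loss still summed over rows (Abu-Shanab et al., 2012; Matsuda & Strawderman, 2022). To our knowledge, no earlier result gives the optimal inflation for general overlapping families.

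**Constraints on many subgroups.** Projection onto aggregate constraints is used in small-area benchmarking (Datta et al., 2011), and multicalibration corrects a predictor on many subgroups (Hébert-Johnson et al., 2018). Our rule is a shrinkage fit plus a Lasso fit, as is the lava estimator of Chernozhukov et al. (2017). The threshold $\log(m/d)$, where a union bound would give $\log m$, is familiar from discrepancy theory (Spencer, 1985; Lovett & Meka, 2015). Rothvoss (2017) obtains it by projecting a Gaussian vector onto a convex set, and Lemma 2 is a bound of this kind with the constant we need. Our lower bounds use the differential inequality of Hodges & Lehmann (1951), a vector-valued form of the random-coding argument of Han & Verdú (1993), and the second-moment calculation for signal detection (Ingster & Suslina, 2003).

## 3 PROTECTED BORROWING

### 3.1 THE LOCAL-MISMATCH EXPERIMENT

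Consider a regular student with parameter $\theta\in\mathbb R^d$ and survival function $S_\theta(t_k\mid x)$. Let $\tilde\theta$ represent the teacher, and let $\mathcal I$ be the information in one censored observation at $\tilde\theta$. The target cohort follows $\tilde\theta+\mathcal I^{-1/2}h/\sqrt n$, with unknown mismatch $h\in\mathbb R^d$. As $n\to\infty$, the estimation problem reduces to observing

$$Z=h+\xi,\qquad \xi\sim N(0,I_d). \tag{1}$$

Appendix A states the reduction in both directions.

After centering at the teacher and scaling by $\sqrt n$, the true predictions are $Mh$, where $M$ is a known nonzero linear map into a Euclidean space $\mathcal V$. The teacher predicts $0$, and the target-only fit predicts $MZ$. A *rule* is any $\mathcal V$-valued function $\delta(Z)$, possibly randomized. Its population risk is

$$R(\delta,h)=\mathbb E_h\|\delta(Z)-Mh\|^2 .$$

The target-only risk is $v=\mathbb E\|M\xi\|^2$.

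Two choices are of particular interest.

- **Prediction tables.** Here $\mathcal V$ consists of all tables indexed by reference patients and horizons, with a weighted mean-square norm. A rule need not output a student.
- **The isotropic case.** Here $\mathcal V=\mathbb R^d$ and $M=I_d$. This describes rules that output one student and are scored by excess predictive deviance. It also describes unrestricted predictions for $d$ equally informative strata.

### 3.2 POPULATION GAIN AND WORST-CASE INFLATION

A *protected family* is a nonempty set $\mathcal C\subset\mathcal V$. Each $c\in\mathcal C$ defines a quantity $\langle c,Mh\rangle$, such as one patient's survival probability or a subgroup mean. We normalize so that $|M^\top c|=1$, which makes the target-only MSE equal to one. The *inflation* of a rule is

$$\Gamma(\delta)=\sup_{h\in\mathbb R^d}\ \sup_{c\in\mathcal C}\ \mathbb E_h\langle c,\delta(Z)-Mh\rangle^2 . \tag{2}$$

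Distillation with a fixed weight $\eta$ corresponds to $\delta=MZ/(1+\eta)$. Its MSE for $c$ is $(1+\eta^2\langle c,Mh\rangle^2)/(1+\eta)^2$, which is Equation (7) of Anonymous (2026) in standardized units.

To measure gain at mismatch level $\kappa\ge0$, average over $h\sim N(0,\kappa I_d)$. The weight $\eta=1/\kappa$ then gives the Bayes rule, which improves on the target-only risk by $v/(1+\kappa)$. The share of that gain forfeited by $\delta$ is

$$L_\kappa(\delta)^2=\frac{\mathbb E R(\delta,h)-\kappa v/(1+\kappa)}{v/(1+\kappa)} . \tag{3}$$

Our object is

$$\Gamma^*(\varepsilon)=\inf\Big\{\Gamma(\delta):\ \sup_{\kappa\ge0}L_\kappa(\delta)\le\varepsilon\Big\}. \tag{4}$$

It is the least inflation compatible with retaining a share $1-\varepsilon^2$ of the gain at every mismatch level. Section 4.3 removes the averaging over $h$.

### 3.3 THE PROJECTED RULE

Let

$$\mathcal K_b=\{u\in\mathcal V:\ |\langle c,u\rangle|\le b\ \text{ for all }c\in\mathcal C\},$$

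and let $\Pi_b$ be the projection onto this closed convex set. For $d\ge3$, define

$$\delta_b(Z)=MZ-\Pi_b(Mw),\qquad w=\frac{(d-2)Z}{|Z|^2}. \tag{5}$$

Without the projection, this is the James–Stein rule, which estimates the best common weight. With it, no protected quantity moves by more than $b$ standard errors. For a finite family, $Mw-\Pi_b(Mw)$ is the Lasso fit of $Mw$ on the vectors in $\mathcal C$ with penalty $b$.

The cost of projecting depends on how far pure noise lies from $\mathcal K_b$. Put

$$D(b)^2=\frac{\mathbb E\operatorname{dist}^2(M\xi,\mathcal K_b)}{v},\qquad b_*(\varepsilon)=\min\{b\ge0:D(b)\le\varepsilon\}. \tag{6}$$

The function $D$ is nonincreasing and right-continuous and tends to zero, so the minimum exists for $\varepsilon>0$. It does not depend on $h$ and can be computed by simulation.

The projection can also be applied to any other borrowed prediction $\delta^0$, including a posterior mean with a selected weight. By inequality (13) in Appendix B, the rule $MZ-\Pi_b(MZ-\delta^0)$ has risk at most $R(\delta^0,h)+vD(b)^2$ for every $h$. Its inflation is at most $(1+b)^2$.

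## 4 BORROWING GAINS AND UNAVOIDABLE HARM

### 4.1 ARBITRARY FAMILIES: PROJECTION IS OPTIMAL WITHIN A FACTOR OF TWO

**Theorem 1 (Trade-off for every protected family).** *Let $d\ge3$, and let $M$ and $\mathcal C$ be arbitrary.*

*(a) Every rule with finite inflation $\Gamma$ and finite $L_\kappa$, for some $\kappa>0$, has $\Gamma\ge1$ and*

$$L_\kappa(\delta)\ \ge\ D\Big((1+\kappa)\sqrt{(\Gamma-1)/\kappa}\Big).$$

*(b) For all $b\ge0$ and $\kappa\ge0$,*

$$\Gamma(\delta_b)\le(1+b)^2,\qquad L_\kappa(\delta_b)\le D\big(b\sqrt{1+\kappa}\big)+\sqrt{2/d}.$$

*(c) For $\sqrt{2/d}\le\varepsilon\le1$,*

$$\sqrt{1+\tfrac14 b_*(\varepsilon)^2}\ \le\ \sqrt{\Gamma^*(\varepsilon)}\ \le\ b_*(\varepsilon)+3/\varepsilon . \tag{7}$$

Part (a) covers every procedure, including patient-specific weights, preliminary tests, and robust priors. Such a procedure is only required to control MSE, while the projected rule limits the movement of each protected quantity in every sample. By (7), the weaker requirement saves at most a factor of two in the leading term. Both leading constants, $1/2$ and $1$, are attained, as the next subsection shows.

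### 4.2 FINITE FAMILIES: THE EXACT TRADE-OFF

Sections 4.2–4.4 concern the isotropic case, so protected quantities are unit vectors in $\mathbb R^d$. Any such vectors can arise from patients. For example, take a one-interval logistic student with isotropic covariates and a constant teacher. The patient with covariates $x$ then corresponds to $\pm x/|x|$. Write $\Phi$ for the standard normal distribution function.

**Lemma 2 (Cost of $m$ constraints).** *If $|\mathcal C|\le m$, then $D(b)^2\le 2(m/d)\Phi(-b)$.*

The bound holds whatever the correlations among the protected quantities. Any $m=O(d)$ quantities can therefore be protected with bounded inflation while retaining any fixed share of the gain, once $d$ is large. For larger families, let $\Gamma^*(m,d,\varepsilon)$ be the supremum of $\Gamma^*(\varepsilon)$ over families of size at most $m$.

**Theorem 3 (Exact first-order trade-off).** *Fix $0<\varepsilon<1$, and let $d\to\infty$ and $m/d\to\infty$. Then*

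$$\Gamma^*(m,d,\varepsilon)\ \sim\ (1-\varepsilon)^2\,d\,u(1-u),\qquad u=\min\big\{\tfrac12,\ 1-(d/m)^{2/d}\big\}. \tag{8}$$

*The right side is asymptotic to $2(1-\varepsilon)^2\log(m/d)$ when $\log m=o(d)$. It equals $(1-\varepsilon)^2d/4$ when $m\ge d\,2^{d/2}$.*

When $\log m=o(d)$, the proof shows that least favorable families have $\sqrt{\Gamma^*}\sim b_*$. When every direction is protected, $\sqrt{\Gamma^*}\sim b_*/2$ (Corollary 8). Neither constant in (7) can therefore be improved. The second case also shows that the classical inflation $d/4$ of the James–Stein rule cannot be avoided by any estimator that matches its gain.

### 4.3 FIXED TEACHERS: PROJECTION VERSUS WEIGHT SELECTION

At a fixed mismatch $h$, an oracle that chooses the best weight reduces the risk from $d$ by

$$G(h)=d-\inf_{\eta\ge0}\frac{d+\eta^2|h|^2}{(1+\eta)^2}=\frac{d^2}{d+|h|^2}.$$

**Theorem 4 (Gain for every teacher).** *There is a universal constant $C$ such that, for $d\ge8$, $b\ge0$, $0<\gamma\le1$, and every $h$,*

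$$d-R(\delta_{(1+\gamma)b},h)\ \ge\ \Big\{1-\frac{2D(b)^2}{\gamma}-\frac C{\sqrt d}\Big\}\,G(h), \tag{9}$$

*provided the factor in braces is nonnegative.*

*Suppose that $d\to\infty$, $m/d\to\infty$, and $\log m=o(d)$. For every family of $m$ quantities, a projected rule gains at least $\{1-o(1)\}G(h)$ uniformly in $h$ and has inflation at most $\{2+o(1)\}\log(m/d)$. For some families, every rule with that gain has inflation at least $\{2-o(1)\}\log(m/d)$.*

Selecting a common weight cannot achieve this, whatever selection criterion is used.

**Proposition 5 (Cost of a single weight).** *Fix $0\le\varepsilon<1$ and one protected quantity. Let $\delta=Z/(1+\hat\eta)$, where $\hat\eta\in[0,\infty]$ is any data-dependent weight. If $d-R(\delta,h)\ge(1-\varepsilon^2)G(h)$ for every $h$, then $\Gamma(\delta)\ge\{1-\varepsilon-o(1)\}^2d/4$ as $d\to\infty$.*

For the same single quantity, the projected rule with $b=0$ has inflation one and gains at least $\{1-o(1)\}G(h)$.

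### 4.4 EXACT TEACHER GUIDANCE: HARM REMAINS NECESSARY

One might require a gain only when the teacher is exactly right. Define $\Gamma^*_0(m,d,\varepsilon)$ in the same way as $\Gamma^*(m,d,\varepsilon)$, but with the single constraint $R(\delta,0)\le\varepsilon^2d$.

**Theorem 6 (Gain at the exact teacher only).** *Fix $0<\varepsilon<1$, and let $d\to\infty$ and $m/d\to\infty$. With constants depending only on $\varepsilon$,*

$$\Gamma^*_0(m,d,\varepsilon)\ \asymp\ \min\{\log(m/d),\ \sqrt d\}. \tag{10}$$

*If $\log m=o(\sqrt d)$, then $\Gamma_0^*(m,d,\varepsilon)\sim2(1-\varepsilon)^2\log(m/d)$.*

Thus, when $\log m=o(\sqrt d)$, the entire first-order price in (8) is already paid for the gain at an exact teacher. Gains from imperfect teachers cost nothing further.

### 4.5 FINITE SAMPLES AND UNRESTRICTED STUDENTS

The same mechanism works without a parametric model. Condition on the covariates of $n$ independent patients and fix a horizon $t_k$. Let $p\in[0,1]^n$ be their true survival probabilities, with no further restriction. Suppose censoring is conditionally independent, and the probabilities $\pi_i$ of remaining under follow-up through $t_k$ are known and at least $1/W$. Put

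$$Y_i=\pi_i^{-1}\,\mathbb 1\{\text{patient $i$ is observed event-free through }t_k\},$$

so that $\mathbb EY_i=p_i$.

Let $\mathcal C$ be a set of unit vectors in $\mathbb R^n$. A subgroup $S$ corresponds to $\mathbb 1_S/\sqrt{|S|}$. For a vector $\sigma$ of independent random signs, put $\rho(b)=\mathbb E\operatorname{dist}^2(\sigma,\mathcal K_b)$.

**Theorem 7 (Finite-sample trade-off).**

*(a) Let $\hat p$ be any estimator, and let $\hat p^{\,b}$ be its projection onto $Y+\mathcal K_{Wb}$. For every $p$ and every $c\in\mathcal C$,*

$$\mathbb E|\hat p^{\,b}-p|^2\le\mathbb E|\hat p-p|^2+W^2\rho(b),\qquad \mathbb E\langle c,\hat p^{\,b}-p\rangle^2\le W^2\big(b+\tfrac12\big)^2 .$$

*If $|\mathcal C|\le m$, then $\rho(b)\le(\pi/2)\,m\,e^{-b^2/\pi}$.*

*(b) Suppose there is no censoring. Let $\hat p_i=(Y_i+1)/3$, the distillation target for teacher probability $1/2$ and $\eta=2$. Suppose an estimator $\check p$ satisfies, for all $p$ and all $c\in\mathcal C$,*

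$$\mathbb E|\check p-p|^2\le\mathbb E|\hat p-p|^2+\tau,\qquad \mathbb E\langle c,\check p-p\rangle^2\le s^2 .$$

*Then $\tau\ge\rho(6s)/36$.*

In part (a), $\hat p$ may be a full-network posterior mean whose weight and prior were selected on the same outcomes.

## 5 CONSEQUENCES FOR PATIENTS AND SUBGROUPS

The price of protection ranges from zero to order $d$, depending on what is protected and on what the rule may output.

**Corollary 8 (Four protected families).**

*(a) Suppose rules may output arbitrary prediction tables, and each entry is protected. Then $D(b)^2=\mathbb E(|N|-b)_+^2$ with $N\sim N(0,1)$, for every student and every number of patients.*

*(b) In the isotropic case with every unit vector protected and $0<\varepsilon<1$ fixed,*

$$b_*(\varepsilon)\sim(1-\varepsilon)\sqrt d,\qquad \Gamma^*(\varepsilon)\sim(1-\varepsilon)^2d/4 .$$

*(c) For $d$ equally informative strata with every subgroup mean protected,*

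$$\Gamma^*(\varepsilon)\ge1+\big(\sqrt{2/\pi}-\varepsilon\big)_+^2\,d/8 .$$

*(d) In the setting of (c), protect only a class of subgroups of bounded VC dimension, each containing at least a fixed positive share of the strata. As $d\to\infty$, a projected rule has inflation $1+o(1)$ and gains at least $\{1-o(1)\}G(h)$ for every $h$.*

Parts (a) and (b) show a cost of staying inside the student class. If patients' covariates can point in every direction, any rule that reports one student and keeps a fixed share of the gain must inflate some patient's MSE by a factor of order $d$. Clipping the predictions patient by patient avoids this. For example, $b=1.5$ gives $D(b)^2<0.05$. Part (c) shows that leaving the student class no longer changes the order once all subgroup means matter.

## 6 DISCUSSION

A borrowing weight sets how much the population relies on the teacher, and it cannot also protect individuals. A subsequent projection provides that protection at nearly the smallest possible cost. The function $D$ gives the cost without requiring any knowledge of the teacher's error.

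Several questions remain open. For a particular family we do not determine where in (7) the optimum lies, and Theorem 6 treats only least favorable families. The sharp constants concern the experiment obtained by letting $n\to\infty$ for a regular student, after which $d$ grows. Theorem 7 needs no regularity, but it loses constant factors, assumes known censoring probabilities, and does not constrain its output to $[0,1]$. The results concern estimation error and do not calibrate credible intervals.

## A REDUCTION TO THE GAUSSIAN EXPERIMENT

Hold the covariate and censoring laws fixed. Assume that the observed-data model is differentiable in quadratic mean at $\tilde\theta$, with nonsingular information $\mathcal I$. Let $\psi(\theta)\in\mathcal V$ be the vector of predictions, assumed differentiable at $\tilde\theta$, and put $M=\dot\psi(\tilde\theta)\mathcal I^{-1/2}$. Write $\theta_{n,h}=\tilde\theta+\mathcal I^{-1/2}h/\sqrt n$. For an asymptotically efficient target-only estimator $\hat\theta_n$, put $Z_n=\sqrt n\,\mathcal I^{1/2}(\hat\theta_n-\tilde\theta)$.

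**Proposition 9 (Limit rules).**

*(a) If $\delta$ is continuous almost everywhere, then $\hat\psi_n=\psi(\tilde\theta)+\delta(Z_n)/\sqrt n$ satisfies*

$$\sqrt n\{\hat\psi_n-\psi(\theta_{n,h})\}\ \Rightarrow\ \delta(Z)-Mh\qquad\text{under }\theta_{n,h},\text{ for every }h. \tag{11}$$

*(b) Let $\hat\psi_n$ be any estimator sequence for which $\sqrt n\{\hat\psi_n-\psi(\tilde\theta)\}$ is tight under $\tilde\theta$. Then (11) holds along a subsequence for some randomized rule $\delta$.*

*Proof.* Local asymptotic normality and Le Cam's third lemma give $Z_n\Rightarrow N(h,I_d)$ under $\theta_{n,h}$. Part (a) follows by continuous mapping.

For (b), choose a subsequence along which $Z_n$ and the normalized estimator converge jointly under $\tilde\theta$. The third lemma gives convergence under every $h$. In a model that is differentiable in quadratic mean, statistics that converge in law under every $h$ have the same limit laws as one randomized statistic in experiment (1) (van der Vaart, 1998, Theorem 7.10). □

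The risks in Section 3 are the second moments of the limit laws in (11). By the portmanteau theorem and Fatou's lemma, asymptotic upper bounds on an estimator's scaled risks, either at each $h$ or averaged over $h$, also hold for its limit rule. Our lower bounds therefore apply to arbitrary estimator sequences.

For a rule that outputs one student, take $\psi(\theta)=\mathcal I^{1/2}\theta$. By the delta method, a survival probability then corresponds to the unit vector proportional to $\mathcal I^{-1/2}\nabla_\theta S_{\tilde\theta}(t_k\mid x)$.

## B PROOFS

### B.1 NOTATION AND STANDARD FACTS

Write $g=MZ-\delta$ for the correction that a rule makes to the target-only prediction, and put $a=1/(1+\kappa)$. If $h\sim N(0,\kappa I_d)$, then $Z\sim N(0,I_d/a)$ and $\mathbb E(h\mid Z)=(1-a)Z$. Hence

$$L_\kappa(\delta)^2=\frac{\mathbb E\|g-aMZ\|^2}{av}. \tag{12}$$

All our criteria are convex in $\delta$. In the lower bounds of Theorems 1, 3 and 6 we may therefore replace a randomized rule by its conditional mean given $Z$.

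The projection $\Pi$ onto a closed convex set $\mathcal K$ is 1-Lipschitz. Its Jacobian exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. For $y=x-\Pi x$, we have $\langle u-\Pi x,y\rangle\le0$ for all $u\in\mathcal K$. Thus, for any point $z$,

$$\|\Pi x-z\|^2-\|x-z\|^2=2\langle z-\Pi x,y\rangle-\|y\|^2\le2\langle z-\Pi z,y\rangle-\|y\|^2\le\operatorname{dist}^2(z,\mathcal K). \tag{13}$$

We use four facts about a standard Gaussian vector $\xi$ (Stein, 1981; Boucheron et al., 2013). In the first two, $f:\mathbb R^d\to\mathbb R^d$ and its weak Jacobian $\nabla f$ are square integrable.

1. *Stein's identity:* $\mathbb E\langle\xi,f(\xi)\rangle=\mathbb E\operatorname{div}f(\xi)$.
2. *Poincaré's inequality:* $\mathbb E|f-\mathbb Ef|^2\le\mathbb E\|\nabla f\|_F^2$, and likewise for scalar $f$.
3. *Isoperimetry:* a 1-Lipschitz real function $F$ with median zero has $\Pr\{|F(\xi)|\ge b\}\le2\Phi(-b)$.
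4. *Maximal correlation:* suppose $\xi$ and $\xi'$ are jointly Gaussian and standard, with cross-covariance $\varrho I_d$. If $\mathbb Ef(\xi)=0$, then $\mathbb E\|\mathbb E\{f(\xi)\mid\xi'\}\|^2\le\varrho^2\,\mathbb E\|f(\xi)\|^2$. This holds because conditioning multiplies the Hermite component of degree $j$ by $\varrho^j$.

### B.2 ARBITRARY FAMILIES

*Proof of Theorem 1.* **(a)** The reflected rule $-\delta(-Z)$ has the same $\Gamma$ and $L_\kappa$ as $\delta$. Averaging the two rules increases neither quantity, so we may assume that $g$ is odd and that the inflation is at most $\Gamma$.

Because $\kappa>0$, the density of $N(h,I_d)$ with respect to $N(0,I_d/a)$ is bounded, locally uniformly in $h$. By (12), $g$ is square integrable under every $h$, and $\mu(h)=\mathbb E_hg$ is smooth.

We first show that

$$\langle c,\mu(h)\rangle^2\le\Gamma-1\qquad\text{for all }h\text{ and all }c\in\mathcal C. \tag{14}$$

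Put $e=M^\top c$, a unit vector. Let $f(s)=-\langle c,\mu(h+se)\rangle$, which is the bias of $\langle c,\delta\rangle$ at $h+se$. The mean of $\langle c,\delta\rangle$ has derivative $1+f'(s)$ in $s$, and the information about $s$ is one. The Cramér–Rao inequality gives $f^2+(1+f')^2\le\Gamma$. Therefore $f$ is bounded and

$$2f'\le\Gamma-1-f^2 .$$

Suppose that $\omega=\{f(0)^2-\Gamma+1\}/2$ is positive. Then $f'\le-\omega$ wherever $|f|\ge|f(0)|$. If $f(0)\le0$, this forces $f(s)\le f(0)-\omega s$ for all $s\ge0$. If $f(0)>0$, it forces $f(-s)\ge f(0)+\omega s$ for all $s\ge0$. Both contradict boundedness, which proves (14). In particular $\Gamma\ge1$, and $\mu(h)\in\mathcal K_b$ for $b=\sqrt{\Gamma-1}$.

Now let $h=\sqrt\kappa\,\xi'$, with $\xi'$ standard Gaussian. The vectors $\xi'$ and $\sqrt a\,Z$ have squared correlation $\kappa a$. The function $g-aMZ$ is odd, so it has mean zero, and its conditional mean given $h$ is $\mu(h)-aMh$. Fact 4 and (12) give

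$$\mathbb E\|\mu(h)-a\sqrt\kappa\,M\xi'\|^2\le\kappa a^2v\,L_\kappa(\delta)^2 .$$

Divide by $\kappa a^2v$. Since $\mu(h)\in\mathcal K_b$, we obtain $D\{b/(a\sqrt\kappa)\}\le L_\kappa(\delta)$, which is (a).

**(b)** The error for $c$ is $\langle c,M\xi\rangle-\langle c,g\rangle$, and $|\langle c,g\rangle|\le b$. This gives the bound on inflation.

Under the Gaussian prior, write $Z=X/\sqrt a$ with $X$ standard Gaussian. The direction of $X$ is uniform and independent of $|X|$, and $\mathbb E|X|^{-2}=1/(d-2)$. Hence

$$\mathbb E\|M(w-aZ)\|^2=\frac{av}{d}\,\mathbb E\Big[|X|^2\Big(\frac{d-2}{|X|^2}-1\Big)^2\Big]=\frac{2av}{d}. \tag{15}$$

Since $\Pi_b$ is 1-Lipschitz,

$$\|g-aMZ\|\le\|M(w-aZ)\|+\sqrt a\,\operatorname{dist}(MX,\mathcal K_{b/\sqrt a}).$$

Take $L^2$ norms and apply (12).

**(c)** Part (a) with $\kappa=1$ gives $2\sqrt{\Gamma-1}\ge b_*(\varepsilon)$, which is the lower bound.

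For the upper bound, let $b=b_*(\varepsilon)$ and $\lambda=\sqrt{2/d}/\varepsilon\le1$. Use the correction $g=(1-\lambda)\Pi_b(Mw)+\lambda Mw$. By (b) and (15),

$$L_\kappa\le(1-\lambda)\varepsilon+\sqrt{2/d}=\varepsilon .$$

Also $|\langle c,Mw\rangle|\le|w|$ and $\mathbb E_h|w|^2\le d-2$. Thus $\sqrt\Gamma\le1+b+\lambda\sqrt d\le b+3/\varepsilon$. □

### B.3 FINITE FAMILIES

*Proof of Lemma 2.* Let $r(z)=z-\Pi_bz$. Since $0\in\mathcal K_b$, we have $\langle\Pi_bz,r(z)\rangle\ge0$. Stein's identity gives

$$\mathbb E|r(\xi)|^2\le\mathbb E\langle\xi,r(\xi)\rangle=\mathbb E\operatorname{div}r(\xi).$$

Call $c$ *tight* at $z$ if $|\langle c,\Pi_bz\rangle|=b$. On the set of points with given tight constraints and signs, $\Pi_b$ agrees with the orthogonal projection onto the affine space that those constraints define. Almost everywhere, $\operatorname{div}r$ is therefore at most the number of tight constraints.

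Let $\Pi^{-c}$ be the projection with constraint $c$ removed, and put $F_c(z)=\langle c,\Pi^{-c}z\rangle$. If $|F_c(z)|<b$, then $\Pi^{-c}z\in\mathcal K_b$, so it equals $\Pi_bz$ and $c$ is not tight. The function $F_c$ is odd and 1-Lipschitz. By Fact 3, each constraint is tight with probability at most $2\Phi(-b)$. Sum over $c$ and divide by $v=d$. □

*Proof of Theorem 3.* Put $\Lambda=\log(m/d)$, which tends to infinity.

**Upper bound.** By passing to subsequences, we may assume that $u\to u_0\in[0,1/2]$.

Suppose first that $u_0=0$, so that $du(1-u)\sim2\Lambda$. For $b_0=\sqrt{2\Lambda}$, Lemma 2 gives $D(b_0)^2\le1/b_0\to0$. For $0\le s\le1$, the point $s\Pi_{b_0}\xi$ lies in $\mathcal K_{sb_0}$, so $D(sb_0)\le1-s+sD(b_0)$. Consequently, uniformly over families,

$$b_*(\varepsilon)\le\{1-\varepsilon+o(1)\}\sqrt{2\Lambda},$$

and Theorem 1(c) gives the upper bound.

Suppose next that $u_0>0$. Fix $x\in(u_0,1/2)$ if $u_0<1/2$, and put $x=1$ otherwise. Fix $s\in(1-\varepsilon,1)$, and let

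$$g=s\,w\,\mathbb 1_E,\qquad E=\Big\{\max_{c\in\mathcal C}\langle c,Z\rangle^2\le x|Z|^2\Big\}.$$

Under each Gaussian prior, $y_c=\langle c,Z\rangle^2/|Z|^2$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ law. This law is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$, so $\Pr(E^c)\le m(1-x)^{(d-1)/2}\to0$. The event $E$ is independent of $|Z|$, and (12) and (15) give

$$L_\kappa\le1-s+\sqrt{2/d}+\Pr(E^c)^{1/2}\le\varepsilon$$

for all $\kappa$, once $d$ is large.

To bound the inflation, let $Z_\perp$ be the component of $Z$ orthogonal to $c$. Then

$$\langle c,w\rangle^2=\frac{(d-2)^2\,y_c(1-y_c)}{|Z_\perp|^2},\qquad \mathbb E_h|Z_\perp|^{-2}\le\frac1{d-3}.$$

Therefore

$$\sqrt\Gamma\le1+s(d-2)\Big\{\frac{\max_{0\le y\le x}y(1-y)}{d-3}\Big\}^{1/2}. \tag{16}$$

Let $s\downarrow1-\varepsilon$ and, if $u_0<1/2$, let $x\downarrow u_0$.

**Lower bound.** We construct $m$ teacher errors and protect the direction of each. Put

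$$I=\min\{\Lambda-\Lambda^{2/3},\ \tfrac d2\log2\},\qquad a=e^{-2I/d},\qquad\kappa=1/a-1 .$$

Then $\kappa d\ge2I\to\infty$ and

$$a^2\kappa d=da(1-a)\sim du(1-u). \tag{17}$$

Let $h\sim N(0,\kappa I_d)$, $c=h/|h|$, and $Z=h+\xi$. Write $P=N(0,I_d/a)$ for the law of $Z$, and $\ell_h$ for the density of $N(h,I_d)$ with respect to $P$. We have

$$\log\ell_h(Z)=I+\tfrac12\big(a|Z|^2-|\xi|^2\big).$$

This variable has mean $I$ and variance $d(1-a)\le2I$. By Chebyshev's inequality, the event $F=\{\ell_h(Z)\le m/d\}$ satisfies $\Pr(F^c)\le2\Lambda^{-1/3}\to0$.

Draw independent copies $(h_j,c_j)$ of $(h,c)$, for $j=1,\ldots,m$. Define

$$U(z)=\frac1m\sum_{j=1}^mc_j\,\ell_{h_j}(z)\,\mathbb 1\{\ell_{h_j}(z)\le m/d\}. \tag{18}$$

Its mean over the draws is $\bar U(z)=\mathbb E(c\,\mathbb 1_F\mid Z=z)$. A subscript $P$ will denote norms and inner products in $L^2(P;\mathbb R^d)$. By independence and $\int\ell_h\,dP=1$,

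$$\mathbb E\|U-\bar U\|_P^2\le\frac1m\,\mathbb E\int\ell_h^2\,\mathbb 1\{\ell_h\le m/d\}\,dP\le\frac1d .$$

Fix draws with $\|U-\bar U\|_P^2\le1/d$, and let $\mathcal C=\{c_1,\ldots,c_m\}$. This choice does not depend on the rule.

Consider any rule with inflation $\Gamma$ and $L_\kappa\le\varepsilon$. Since $\langle c_j,g\rangle=\langle c_j,\xi\rangle-\langle c_j,\delta-h_j\rangle$ under $h_j$,

$$\langle U,g\rangle_P\le\frac1m\sum_j\mathbb E_{h_j}|\langle c_j,g\rangle|\le1+\sqrt\Gamma . \tag{19}$$

By (12), $\|g-aZ\|_P\le\varepsilon\sqrt{ad}$, and so $\|g\|_P\le2\sqrt d$. Replacing $U$ by $\bar U$ in (19) changes the left side by at most $2$. Hence

$$3+\sqrt\Gamma\ \ge\ a\,\mathbb E\{\langle c,Z\rangle\mathbb 1_F\}-\varepsilon\sqrt{ad}\,\|\bar U\|_P . \tag{20}$$

We bound the two terms. First, $\langle c,Z\rangle=|h|+N$, where $N$ is standard normal and independent of $h$. Its mean is at least $\sqrt{\kappa(d-1)}$, and its second moment is $\kappa d+1$. Cauchy–Schwarz gives

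$$\mathbb E\{\langle c,Z\rangle\mathbb 1_F\}\ge\sqrt{\kappa(d-1)}-\sqrt{(\kappa d+1)\Pr(F^c)}=\{1-o(1)\}\sqrt{\kappa d}.$$

Second, $\bar U(z)$ is parallel to $z$, by rotational symmetry. Also $|Z|^2=\langle c,Z\rangle^2+Q$, where $Q\sim\chi^2_{d-1}$ is independent of $\langle c,Z\rangle$. Apply Jensen's inequality to the conditional mean, and then to the concave function $t\mapsto t/(1+t)$ at $t=\langle c,Z\rangle^2/Q$. This yields

$$\|\bar U\|_P^2\le\mathbb E\frac{\langle c,Z\rangle^2}{|Z|^2}\le\frac{\kappa d+1}{\kappa d+d-2}=\{1+o(1)\}\kappa a .$$

Substitution in (20) gives $3+\sqrt\Gamma\ge\{1-\varepsilon-o(1)\}\,a\sqrt{\kappa d}$. Equation (17) completes the proof. □

### B.4 FIXED TEACHERS

*Proof of Theorem 4.* Fix $h$. Put

$$\alpha=\frac{d-2}{|Z|^2},\qquad\bar\alpha=\mathbb E_h\alpha,\qquad g=\Pi_{(1+\gamma)b}\,w,\qquad y=w-g .$$

The James–Stein rule $Z-w$ has risk $d-(d-2)\bar\alpha$. Let $\Delta$ be the risk of $Z-g$ minus this risk. The identity in (13) gives

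$$\Delta\le2\,\mathbb E\langle\xi,y\rangle-2\,\mathbb E\langle g,y\rangle .$$

Let $r=\xi-\Pi_b\xi$. It is odd in $\xi$, so $\mathbb Er=0$, and $\mathbb E|r|^2=dD(b)^2$. The point $(1+\gamma)(\xi-r)$ lies in $\mathcal K_{(1+\gamma)b}$, so $\langle g,y\rangle\ge(1+\gamma)\langle\xi-r,y\rangle$. Thus

$$\Delta\le2(1+\gamma)\,\mathbb E\langle r,y\rangle-2\gamma\,\mathbb E\langle\xi,y\rangle . \tag{21}$$

The map $Z\mapsto w$ is a diffeomorphism away from the origin. Almost everywhere, therefore,

$$\nabla y=\alpha J\big(I_d-2ZZ^\top/|Z|^2\big)$$

for a symmetric matrix $J$ with $0\preceq J\preceq I_d$. Write $T=\operatorname{tr}J\le d$. The factor in parentheses is an orthogonal matrix, so

$$\|\nabla y\|_F^2\le\alpha^2T,\qquad\operatorname{div}y\ge\alpha(T-2).$$

The function $y$ is locally Lipschitz away from the origin, and $|y|\le(d-2)/|Z|$. For $d\ge8$, Facts 1 and 2 therefore apply. They give

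$$\mathbb E\langle\xi,y\rangle\ge\mathbb E(\alpha T)-2\bar\alpha,\qquad \mathbb E\langle r,y\rangle=\mathbb E\langle r,y-\mathbb Ey\rangle\le D(b)\sqrt{d\,\mathbb E(\alpha^2T)} .$$

Insert these bounds into (21) and use the arithmetic–geometric mean inequality:

$$\begin{aligned}\Delta&\le\frac{(1+\gamma)^2}{2\gamma}D(b)^2d\bar\alpha+\frac{2\gamma}{\bar\alpha}\,\mathbb E\{\alpha T(\alpha-\bar\alpha)\}+4\gamma\bar\alpha\\&\le d\bar\alpha\Big\{\frac{2D(b)^2}{\gamma}+\frac{2\,\mathbb E(\alpha|\alpha-\bar\alpha|)}{\bar\alpha^2}+\frac4d\Big\}.\end{aligned} \tag{22}$$

It remains to show that $\alpha$ is concentrated. Below, $C_1,C_2,\ldots$ are universal constants. The variable $|Z|^2$ is $\chi^2_{d+2j}$, where $j$ is Poisson with mean $|h|^2/2$. We have $\mathbb E[\{(j+1)(j+2)(j+3)\}^{-1}]\le(|h|^2/2)^{-3}$. For $d\ge8$, it follows that

$$\mathbb E|Z|^{-6}=\mathbb E\prod_{i=1}^3(d+2j-2i)^{-1}\le C_1\min\{d^{-3},|h|^{-6}\}\le\frac{C_2}{(d+|h|^2)^3}.$$

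Poincaré's inequality gives $\operatorname{Var}\alpha\le4(d-2)^2\,\mathbb E|Z|^{-6}$, and Jensen's inequality gives $\bar\alpha\ge(d-2)/(d+|h|^2)$. Hence $\operatorname{Var}\alpha\le C_3\bar\alpha^2/d$. By Cauchy–Schwarz and (22), the gain is at least

$$d\bar\alpha\,\{1-2D(b)^2/\gamma-C_4/\sqrt d\}.$$

Since $d\bar\alpha\ge(1-2/d)G(h)$, this proves (9) with $C=C_4+2$.

For the asymptotic upper bound, take $b=\sqrt{2\log(m/d)}$ and $\gamma=b^{-1/2}$. Lemma 2 gives $D(b)^2/\gamma\le b^{-1/2}\to0$. The inflation is at most $(1+b+\sqrt b)^2\sim2\log(m/d)$.

For the lower bound, Jensen's inequality gives $\mathbb EG(h)\ge d/(1+\kappa)$ when $h\sim N(0,\kappa I_d)$. A rule that gains $\{1-o(1)\}G(h)$ uniformly in $h$ therefore has $\sup_\kappa L_\kappa\to0$. Apply the lower bound of Theorem 3, whose families do not depend on $\varepsilon$, and let $\varepsilon\downarrow0$. □

*Proof of Proposition 5.* Write $\delta=(1-\alpha)Z$, where $\alpha\in[0,1]$ is data-dependent. Let $c$ be the protected vector and take $h=\sqrt d\,c$, so that $G(h)=d/2$. Then $\langle\xi,Z\rangle$ has mean $d$ and variance $3d$, while $|Z|^2$ has mean $2d$ and variance $6d$. The gain is

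$$\mathbb E\{2\alpha\langle\xi,Z\rangle-\alpha^2|Z|^2\}\le d\,\mathbb E(2\alpha-2\alpha^2)+6\sqrt d=\frac d2-2d\,\mathbb E\big(\alpha-\tfrac12\big)^2+6\sqrt d .$$

The assumed gain forces $\mathbb E(\alpha-\frac12)^2\le\varepsilon^2/4+3/\sqrt d$. Hence $(\mathbb E\alpha^2)^{1/2}\ge\{1-\varepsilon-o(1)\}/2$. The protected error is $(1-\alpha)\langle c,\xi\rangle-\alpha\sqrt d$, and its root mean square is at least $(d\,\mathbb E\alpha^2)^{1/2}-1$. □

### B.5 EXACT TEACHER GUIDANCE

*Proof of Theorem 6.* Again put $\Lambda=\log(m/d)$.

**Upper bound.** Since $du(1-u)\le2\Lambda$, Theorem 3 gives $\Gamma_0^*\le\{2(1-\varepsilon)^2+o(1)\}\Lambda$.

For the bound of order $\sqrt d$, put $x=2/\varepsilon$ and $\delta=Z\,\mathbb 1\{|Z|^2>d+x\sqrt d\}$. By Chebyshev's inequality,

$$R(\delta,0)=d\Pr(\chi^2_{d+2}>d+x\sqrt d)\le\varepsilon^2d$$

for large $d$. The MSE in any direction is at most $1+|h|^2\Pr_h(|Z|^2\le d+x\sqrt d)$. If $|h|^2\le2x\sqrt d$, this is $O(\sqrt d)$. Otherwise, Chebyshev's inequality bounds it by

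$$1+\frac{4(2d+4|h|^2)}{|h|^2}\le17+\frac{4\sqrt d}{x}.$$

**Lower bound.** Choose $q>0$ with $\varepsilon e^{q^2/4}<1$, and put

$$\beta^2=\min\{2(\Lambda-\Lambda^{2/3}),\ q\sqrt d\}.$$

Draw $c_1,\ldots,c_m$ independently and uniformly from the sphere, and let $h_j=\beta c_j$. Define $U$ by (18), now with $P=N(0,I_d)$ and $\ell_{\beta c}(z)=\exp(\beta\langle c,z\rangle-\beta^2/2)$. Let $\bar U$ be its mean over the draws. The variance calculation after (18) shows that some draws satisfy $\|U\|_P^2\le\|\bar U\|_P^2+1/d$. Fix them, and protect $c_1,\ldots,c_m$.

By symmetry, $\bar U(z)$ is a scalar multiple of $z/|z|$. Truncation removes only terms with $\langle c,z\rangle>0$. The scalar is therefore at most its untruncated value $|\mathbb E_c\{c\,\ell_{\beta c}(z)\}|$. It is at least $-d^{-1/2}$, because $\ell_{\beta c}(z)\le1$ when $\langle c,z\rangle<0$. For independent uniform vectors $c$ and $c'$, it follows that

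$$\|\bar U\|_P^2\le\mathbb E\big\{\langle c,c'\rangle e^{\beta^2\langle c,c'\rangle}\big\}+\frac1d\le\frac{\beta^2e^{\beta^4/(2d)}+1}{d}.$$

The second inequality follows by expanding the exponential. The odd moments of $\langle c,c'\rangle$ vanish, and its even moments are at most those of $N(0,1/d)$.

With $N$ standard normal, and for any draws,

$$\langle U,Z\rangle_P=\mathbb E\big[(\beta+N)\,\mathbb 1\{\beta^2/2+\beta N\le\Lambda\}\big]=\{1-o(1)\}\beta,$$

since the excluded event has probability at most $2\Lambda^{-1/3}$.

Now apply (19), with $g=Z-\delta$ and $\|\delta\|_P\le\varepsilon\sqrt d$:

$$1+\sqrt\Gamma\ \ge\ \{1-o(1)\}\beta-\varepsilon\big\{\beta^2e^{\beta^4/(2d)}+2\big\}^{1/2}.$$

The right side is at least $\{1-\varepsilon e^{q^2/4}-o(1)\}\beta$, which proves (10). If $\Lambda=o(\sqrt d)$, then $\beta^2\sim2\Lambda$ and $\beta^4/d\to0$, which gives the exact constant. □

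### B.6 FINITE SAMPLES

*Proof of Theorem 7.* **(a)** Put $\zeta=Y-p$. By (13) and the symmetry of $\mathcal K_{Wb}$,

$$|\hat p^{\,b}-p|^2\le|\hat p-p|^2+f(\zeta),\qquad f=\operatorname{dist}^2(\cdot,\mathcal K_{Wb}).$$

The function $f$ is convex. Let $Y'$ be an independent copy of $Y$, and let $\circ$ denote the coordinatewise product. Jensen's inequality and symmetry give

$$\mathbb Ef(\zeta)\le\mathbb Ef\{\sigma\circ(Y-Y')\}.$$

The convex function $z\mapsto\mathbb Ef(\sigma\circ z)$ attains its maximum over $[-W,W]^n$ at a vertex, where it equals $W^2\rho(b)$. This proves the risk bound.

Each $Y_i$ lies in $[0,W]$, so $\mathbb E\langle c,\zeta\rangle^2\le W^2/4$. Together with $|\langle c,\hat p^{\,b}-Y\rangle|\le Wb$, this proves the bound for $c$.

Finally, represent $\sigma$ as the sign vector of a standard Gaussian vector $\xi\in\mathbb R^n$. Then $\sigma=\sqrt{\pi/2}\;\mathbb E(\xi\mid\sigma)$. Jensen's inequality, Lemma 2 in dimension $n$, and $2\Phi(-x)\le e^{-x^2/2}$ give

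$$\rho(b)\le\frac\pi2\,\mathbb E\operatorname{dist}^2\big(\xi,\mathcal K_{b\sqrt{2/\pi}}\big)\le\frac\pi2\,m\,e^{-b^2/\pi}.$$

**(b)** Draw the $p_i$ independently and uniformly from $[0,1]$. Then $\hat p$ is the posterior mean, so the risk assumption gives $\mathbb E|\check p-\hat p|^2\le\tau$.

The conditional bias $\mathbb E(\check p-p\mid p)$ lies in $\mathcal K_s$. Also $\mathbb E(\hat p-p\mid p)=X/3$, where the $X_i=1-2p_i$ are uniform on $[-1,1]$. Jensen's inequality gives $\mathbb E\operatorname{dist}^2(X/3,\mathcal K_s)\le\tau$.

If $\sigma$ is the sign vector of $X$, then $\mathbb E(X\mid\sigma)=\sigma/2$. A second application of Jensen's inequality gives $\mathbb E\operatorname{dist}^2(\sigma/6,\mathcal K_s)\le\tau$, which is the claim. □

### B.7 PARTICULAR FAMILIES

*Proof of Corollary 8.* **(a)** Let entry $i$ have weight $\omega_i$ in the norm and target-only standard error $s_i>0$. The set $\mathcal K_b$ is the box $\{|u_i|\le bs_i\}$. Hence

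$$\mathbb E\operatorname{dist}^2(M\xi,\mathcal K_b)=\sum_i\omega_is_i^2\,\mathbb E(|N|-b)_+^2,\qquad v=\sum_i\omega_is_i^2 .$$

**(b)** Here $\mathcal K_b$ is a ball, so $D(b)^2=\mathbb E(|\xi|-b)_+^2/d$. Since $|\xi|/\sqrt d\to1$ in $L^2$, we obtain $b_*(\varepsilon)\sim(1-\varepsilon)\sqrt d$. Theorem 1(c) gives the lower bound on $\Gamma^*$. Inequality (16) with $x=1$ holds for all directions and gives the upper bound.

**(c)** Let $u\in\mathcal K_b$. The constraints for the set of positive coordinates of $u$ and for its complement give $\|u\|_1\le b\sqrt{2d}$. Therefore

$$\operatorname{dist}(\xi,\mathcal K_b)\ge\frac{\|\xi\|_1-b\sqrt{2d}}{\sqrt d},\qquad\text{so}\qquad D(b)\ge\sqrt{2/\pi}-b\sqrt{2/d}.$$

Apply Theorem 1(a) with $\kappa=1$.

**(d)** Suppose that each protected subgroup has at least $qd$ strata, and that the VC dimension is at most $\nu$. The vectors $c_S=\mathbb 1_S/\sqrt{|S|}$ satisfy

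$$|c_S-c_{S'}|\le2\sqrt{|S\triangle S'|/(qd)} .$$

The covering bound for VC classes (van der Vaart & Wellner, 1996, Theorem 2.6.4) gives a $t$-net of $\mathcal C$ with at most $C_0t^{-2\nu}$ elements for $0<t\le1$, where $C_0$ depends only on $\nu$ and $q$.

Choose $t_d\to0$ slowly enough that a $t_d$-net has $o(d)$ elements. Let $\Pi_\perp$ be the projection onto the orthogonal complement of its span. The set $\Pi_\perp\mathcal C$ has radius at most $t_d$ and obeys the same covering bound. Dudley's entropy bound gives

$$\mathbb E\sup_{c\in\mathcal C}|\langle c,\Pi_\perp\xi\rangle|\le C\int_0^{t_d}\sqrt{\log(2+C_0t^{-2\nu})}\,dt=:b_d^2\longrightarrow0 .$$

By Markov's inequality, $\Pi_\perp\xi\in\mathcal K_{b_d}$ with probability at least $1-b_d$. On the remaining event, the distance from $\xi$ to $\mathcal K_{b_d}$ is at most $|\xi|$. Thus

$$d\,D(b_d)^2\le\mathbb E|\xi-\Pi_\perp\xi|^2+\sqrt{(d^2+2d)\,b_d}=o(d).$$

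Theorem 4 with $\gamma=1$ gives the gain, and the inflation is at most $(1+2b_d)^2\to1$. □
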